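# Limits of Nested Instrumental Variables Analysis: Undetectable Heterogeneity, Exact Detection Boundaries and Optimal Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Two nested versions of an instrumental variable identify treatment effects among always-compliers and among switchers. Wang, Zhao, Dukes and Zhang test whether these effects agree given covariates, assuming nuisance errors of order $o(n^{-1/4})$. We determine what can be detected when this assumption is weakened, in a randomized trial with known assignment probabilities, a binary outcome and continuous covariates.

If only a lower bound on the two stratum shares is assumed, there are two kinds of alternatives. Some are detected consistently by a single finite-sample valid test. Against all others, no valid test has power above its level at any sample size. A polytope separates the two kinds, and we give it explicitly under one-sided noncompliance.

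If $L^2$ error bounds for pilot estimates are also assumed, the boundary is exactly $\|H\|_1=s_Ds_Y$ for interior alternatives with uniformly small heterogeneity. Here $H$ is the conditional effect difference times the two shares, and $s_D^2,s_Y^2$ are the parts of the squared error bounds that the pilots leave unused. We derive the local power envelope when the bounds shrink, a fixed fraction of each is unused, and $s_Ds_Y$ has order $n^{-1/2}$. Finally, any test consistent against all smooth alternatives rejects some fixed continuous null with probability tending to one along a subsequence.

## 1 Introduction

### 1.1 Nested instruments; generalizability; nuisance rates

An instrumental variable (IV) identifies an average effect among compliers (Angrist et al., 1996), and it is often unclear whether that effect applies to anyone else. Wang et al. (2024), henceforth WZDZ, showed that a study with two versions of an encouragement offers a check. Suppose everyone who complies with the weaker version also complies with the stronger one. Effects are then identified among *always-compliers*, who comply with both, and *switchers*, who comply only with the stronger. Standard generalizability assumptions imply that the two effects agree given covariates.

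The tests of this implication in WZDZ (Theorems 5 and 6) rest on two main conditions. The first is overlap: both strata have conditional shares bounded away from zero. The second is that every nuisance function is estimated with $L^2$ error $o_p(n^{-1/4})$.

One might expect randomization to make the second condition unnecessary. With known assignment probabilities, no rates are needed to estimate the two marginal effects, or to test that a conditional intention-to-treat effect vanishes. Homogeneity, however, says that a determinant of regression functions vanishes, and averaging does not preserve this property. Homogeneous populations that vary on a fine scale can therefore imitate a heterogeneous one. We ask exactly which heterogeneous populations they can imitate.

### 1.2 Earlier impossibility results

Shah and Peters (2020) proved that valid tests of conditional independence given a continuous covariate have no power against any alternative; see also Neykov et al. (2021). The role of convex hulls in such results goes back to Kraft (1955), and rapidly oscillating nuisance functions appear in Ritov and Bickel (1990). In the nested IV problem the hull is a proper subset of the model, so there is a boundary to find.

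Balakrishnan et al. (2023) introduced models in which only the error bounds of given pilot estimates are known. They and Jin and Syrgkanis (2024) showed that a product of errors is unavoidable when estimating certain functionals. Those are worst-case bounds, valid up to constants. Our boundary classifies individual alternatives, has an exact constant, and holds at every sample size. Its product form resembles the omitted-variable bounds of Chernozhukov et al. (2021), but our construction must also satisfy the null at every covariate value.

For nested IVs, Chen et al. (2025) give design-based inference comparing the two marginal effects. That hypothesis differs from conditional homogeneity, and our lower bounds do not apply to it.

### 1.3 Outline

Section 2 states the model. Section 3 finds the detection boundary under overlap alone. Section 4 adds nuisance error bounds and gives the resulting boundary, a test that attains it, and the local power envelope. Section 5 treats pointwise asymptotic validity. Section 6 gives a numerical illustration, and Section 7 discusses limitations. All proofs are in the Supplemental Material.

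## 2 Framework

### 2.1 Potential outcomes; assumptions

We observe $n$ independent copies of $(Z,X,D,Y)$. The instrument $Z$ takes values in $\{0_a,1_a,0_b,1_b\}$, and the treatment $D=D(Z)$ and outcome $Y=Y(D)$ are binary. The covariate $X\in[0,1]^{d_x}$ has a fixed law $\mu$ with a Lebesgue density. Integrals and norms are with respect to $\mu$, and $|\cdot|$ is the Euclidean norm. We maintain the following assumption throughout.

**Assumption 1 (Randomized nested IV trial).**

1. **(Randomization).** Given $X$, the instrument is independent of all potential treatments and outcomes. The probabilities $\pi_z(x)=P(Z=z\mid X=x)$ are known and bounded away from zero.
2. **(Partial monotonicity and nesting).** $D(1_g)\ge D(0_g)$ for $g\in\{a,b\}$, and $D(1_a)>D(0_a)$ implies $D(1_b)>D(0_b)$.
3. **(Overlap).** The conditional shares $p(x)$ of always-compliers (ACO) and $q(x)$ of switchers (SW) are at least a known $\varepsilon\in(0,1/2)$.

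Assumption 1 implies the identification assumptions of WZDZ, so our lower bounds also hold in their larger model.

A law $P$ is determined by the function
$$v(x)=\{P(D=d,Y=y\mid Z=z,X=x)\}_{z,d,y}\in\mathbb R^{16}.$$
There are seven compliance patterns and four outcome patterns, hence 28 response types. The possible values of $v(x)$, subject to overlap, form a polytope $\mathcal Q$.

We call $P$ *$\kappa$-interior* if, for almost every $x$, we have $v(x)+e\in\mathcal Q$ whenever $|e|\le\kappa$ and $e$ sums to zero within each arm. This holds for some $\kappa>0$ if the 28 type probabilities, $p-\varepsilon$ and $q-\varepsilon$ are all bounded away from zero (Section S1).

### 2.2 Null hypothesis; undetectable alternatives

Let $\delta=(\delta_a,\delta_b)$, where
$$\delta_g(x)=E[Y\mid Z=1_g,X=x]-E[Y\mid Z=0_g,X=x].$$
Define $\eta=(\eta_a,\eta_b)$ in the same way with $D$ in place of $Y$. Both are linear in $v$. By Theorem 1 of WZDZ and its proof, $p=\eta_a$, $q=\eta_b-\eta_a$, and the conditional effects are $\tau_{\rm ACO}=\delta_a/p$ and $\tau_{\rm SW}=(\delta_b-\delta_a)/q$. Thus
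$$H:=\det(\delta,\eta)=\delta_a\eta_b-\delta_b\eta_a=pq\,(\tau_{\rm ACO}-\tau_{\rm SW}).$$
The null hypothesis is $H=0$ almost everywhere. Write $\mathcal Q_0=\{v\in\mathcal Q:H=0\}$, and let $\mathcal N$ be the class of all null laws.

**Definition 1.** A law $P$ is *undetectable* relative to $\mathcal N'\subset\mathcal N$ if
$$E_P\varphi\le\sup_{Q\in\mathcal N'}E_Q\varphi$$
for every sample size and every randomized test $\varphi$.

## 3 Testing under overlap alone

Let $\mathcal C$ be the convex hull of $\mathcal Q_0$.

**Theorem 1.** Fix $\alpha\in(0,1)$.

1. If $v(x)\in\mathcal C$ almost everywhere, then $P$ is undetectable relative to $\mathcal N$.
2. There is one sequence of tests, of level $\alpha$ over $\mathcal N$ at every $n$, whose power tends to one at every other law.

To describe $\mathcal C$, fix a covariate value. The shares $(p,q)$ lie in the triangle with vertices
$$(p_1,q_1)=(1-\varepsilon,\varepsilon),\quad (p_2,q_2)=(\varepsilon,1-\varepsilon),\quad (p_3,q_3)=(\varepsilon,\varepsilon).$$
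Their barycentric coordinates are
$$(\omega_1,\omega_2,\omega_3)=\frac{(p-\varepsilon,\ q-\varepsilon,\ 1-p-q)}{1-2\varepsilon}.$$

Noncompliance is *one-sided* if nobody in either control arm is treated. In that case, writing $S$ for the principal stratum, the following quantities are identified for $s\in\{{\rm ACO},{\rm SW}\}$:
$$U_s=\min\{P(Y(1)=1,S=s),\ P(Y(0)=0,S=s)\},$$
$$L_s=\min\{P(Y(0)=1,S=s),\ P(Y(1)=0,S=s)\}.$$
They are the largest possible proportions of people who belong to stratum $s$ and have individual effect $+1$ and $-1$, respectively. For $j=1,2,3$, put
$$U_j=\min\Big\{\omega_j,\frac{U_{\rm ACO}}{p_j},\frac{U_{\rm SW}}{q_j}\Big\},\qquad L_j=\min\Big\{\omega_j,\frac{L_{\rm ACO}}{p_j},\frac{L_{\rm SW}}{q_j}\Big\}.$$

**Proposition 1.**

1. $\mathcal C$ is a polytope.
2. Among vectors in $\mathcal C$ with shares $p\ge q$, the values of $\tau_{\rm ACO}-\tau_{\rm SW}$ are exactly $[-\Delta,\Delta]$, where
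$$\Delta=\frac{2(p-\varepsilon)\{(1-\varepsilon)q-\varepsilon p\}}{(1-2\varepsilon)pq}<2 .$$
For $p<q$, exchange $p$ and $q$.
3. A vector $v\in\mathcal Q$ with one-sided noncompliance lies in $\mathcal C$ if and only if there is an $m\in\mathbb R$ for which
$$(u_1,u_2,u_3)=\frac{(\delta_a-\varepsilon m,\ \ \delta_b-\delta_a-\varepsilon m,\ \ m-\delta_b)}{1-2\varepsilon}\tag{1}$$
satisfies $-L_j\le u_j\le U_j$ for $j=1,2,3$.

Part 3 asks whether three explicit intervals for $m$ intersect. By part 2, a conditional effect difference exceeding $\Delta$ in absolute value on a set of positive measure can always be detected. No smaller threshold has this property.

## 4 Testing with nuisance error bounds

### 4.1 The exact detection boundary

Let $\hat\delta,\hat\eta$ be fixed pilot functions with values in $[-1,1]^2$, such as machine learning fits from a separate sample. Suppose the analyst assumes only that
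$$\|\delta-\hat\delta\|_2\le r_Y,\qquad \|\eta-\hat\eta\|_2\le r_D.\tag{2}$$
Let $\mathcal N(r)$ be the null laws satisfying (2). For any law satisfying (2), define the *unused errors*
$$s_Y=\big(r_Y^2-\|\delta-\hat\delta\|_2^2\big)^{1/2},\qquad s_D=\big(r_D^2-\|\eta-\hat\eta\|_2^2\big)^{1/2}.$$

**Theorem 2.** Let $P$ be an alternative satisfying (2).

1. The test in Section 4.2 has level $\alpha$ over $\mathcal N(r)$ at every $n\ge2$. If $\|H\|_1>s_Ds_Y$, its power at $P$ tends to one.
2. If $\|H\|_1\le s_Ds_Y$, then $P$ is undetectable relative to $\mathcal N(r)$, provided that $P$ is $\kappa$-interior and
$$\|H\|_\infty\Big(\frac{s_D}{s_Y}+\frac{s_Y}{s_D}\Big)\le\kappa^2.\tag{3}$$

The usual bias allowance $r_Dr_Y$ is therefore the right boundary only when the pilots are exact at $P$. Otherwise the data reveal part of each pilot's error, and only the remainder can conceal fine-scale variation.

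**Remark 1 (Role of condition (3)).** Some such restriction is necessary. An alternative may leave $\mathcal C$ on a set of very small measure. Theorem 1 then detects it, however small $\|H\|_1$ is.

### 4.2 A test attaining the boundary

For any fixed working regressions $m_z(x)\in[0,1]$, define
$$Y_g^*=\sum_{i=0}^1(2i-1)\Big[m_{i_g}(X)+\frac{1\{Z=i_g\}}{\pi_{i_g}(X)}\{Y-m_{i_g}(X)\}\Big],\qquad g\in\{a,b\}.$$
Define $D_g^*$ likewise. These variables are bounded, with $E[Y^*\mid X]=\delta$ and $E[D^*\mid X]=\eta$.

**Step I:** On half of the sample, compute estimates $\tilde\delta,\tilde\eta$ with values in $[-1,1]^2$ that are $L^2$-consistent under every law. Truncated $k$-nearest-neighbor regression with $k\to\infty$ and $k/n\to0$ has this property (Stone, 1977). Put $w=\operatorname{sign}\det(\tilde\delta,\tilde\eta)$.

**Step II:** On the other $n_2$ observations, compute the averages $\bar A,\bar B_Y,\bar B_D$ of
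$$A=w\{\det(Y^*,\tilde\eta)+\det(\tilde\delta,D^*)-\det(\tilde\delta,\tilde\eta)\},$$
$$B_Y=r_Y^2-|Y^*-\hat\delta|^2+|Y^*-\tilde\delta|^2,\qquad B_D=r_D^2-|D^*-\hat\eta|^2+|D^*-\tilde\eta|^2.$$

**Step III:** Let $C$ be a constant bounding the lengths of the ranges of these three variables, and put $t_n=C\{\log(3/\alpha)/(2n_2)\}^{1/2}$. Reject if
$$\bar A-t_n>\{(\bar B_Y+t_n)_+(\bar B_D+t_n)_+\}^{1/2}.$$

Each squared error bound is thus reduced by the amount by which the refit improves on the pilot in held-out data. The level of the test does not depend on the quality of the refit.

**Remark 2 (Multiple IV pairs).** With $K$ versions, $\delta$ and $\eta$ lie in $\mathbb R^K$, and homogeneity means that they are parallel. Theorem 2 holds with $|H|$ replaced by $(|\delta|^2|\eta|^2-\langle\delta,\eta\rangle^2)^{1/2}$ and interiority defined in the $K$-version model; see Section S4.

### 4.3 The local power envelope

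Fix a $\kappa$-interior null law $P_0$, with conditional probabilities $v_0$ and contrasts $\delta_0,\eta_0$. Let $P_n$ correspond to $v_n=v_0+n^{-1/2}\dot v$, where $\dot v$ is bounded and sums to zero within each arm. Then $H_n=n^{-1/2}h+O(n^{-1})$ uniformly, for a bounded function $h$.

Use the regressions of $P_0$ as working regressions, and set
$$\psi=\det(Y^*,\eta_0)+\det(\delta_0,D^*),\qquad \sigma^2(x)=\operatorname{Var}_{P_0}(\psi\mid X=x).$$
The pilots and error bounds may now depend on $n$.

**Assumption 2 (Critical nuisance rates).** Each $P_n$ satisfies (2), and $r_D,r_Y\to0$. The unused errors at $P_n$ are at least a fixed positive fraction of the corresponding bounds, and $\sqrt n\,s_Ds_Y\to\Gamma\in(0,\infty)$.

Let $\lambda\ge0$ be the smallest number such that $\int(|h|-\lambda\sigma^2)_+\le\Gamma$, and put
$$\rho^2=\int\frac{\min(|h|,\lambda\sigma^2)^2}{\sigma^2}.$$

**Theorem 3.** Suppose Assumption 2 holds and $\alpha<1/2$. Every sequence of tests with $\limsup_n\sup_{Q\in\mathcal N(r)}E_Q\varphi_n\le\alpha$ satisfies
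$$\limsup_nE_{P_n}\varphi_n\le\Phi(\rho-z_{1-\alpha}),$$
where $\Phi$ is the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. A sequence of such tests, tuned to $(P_n)$, attains the bound.

For constant $h$ and $\sigma$, the formula gives $\rho=(|h|-\Gamma)_+/\sigma$. In general, $\rho=0$ exactly when $\|h\|_1\le\Gamma$. Once Theorem 2 is available, the proof uses the least-favorable-pair method of Donoho (1994) and Armstrong and Kolesár (2018).

**Remark 3 (How far the rate condition can be weakened).** If the pilots themselves are used in $A$, then $|EA|\le r_Dr_Y$ on $\mathcal N(r)$ for every weight with $|w|\le1$; see (5) below. This bias is negligible when $r_Dr_Y=o(n^{-1/2})$, even if one error is much larger than $n^{-1/4}$.

Theorem 3 shows that a critical product cannot be tolerated without loss. If $r_D=r_Y=Cn^{-1/4}$, no uniformly valid test has asymptotic power above its level against $\|h\|_1\le C^2$, even when the pilots are exact at $P_n$.

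## 5 Pointwise asymptotic validity

The preceding results require validity uniformly over the null. WZDZ state size control at each fixed law, which is a weaker requirement. It too needs more than overlap and continuity.

Let $\mathcal N_c$ consist of the continuous null functions $v$ with values in the relative interior of $\mathcal Q$. Equip it with the supremum metric.

**Theorem 4.** Suppose $E_v\varphi_n\to1$ for every $C^\infty$ function $v$ that takes values in the relative interior of $\mathcal Q$ and has $H$ nowhere zero. Then
$$\limsup_nE_v\varphi_n=1$$
for all $v$ in a dense $G_\delta$ subset of $\mathcal N_c$.

This applies to the $L^p$ tests of WZDZ whenever their learners make them consistent on smooth laws. Category arguments for testing go back at least to Dembo and Peres (1994); Boeken et al. (2026) give related results for conditional independence.

## 6 Revisiting the PLCO estimates

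For the PLCO cancer screening trial, WZDZ estimate $p=0.526$ and $q=0.323$. Their estimating-equation risk differences are $-1.1\%$ for always-compliers and $+1.1\%$ for switchers.

Consider a hypothetical trial with continuous covariates and one-sided noncompliance in which these values hold at every $x$. Take the untreated risk to be $2\%$ in both strata. Give the analyst the strong guarantee $\varepsilon=0.3$, close to the largest possible value $0.323$.

With $m=\delta_b$, equation (1) gives
$$(u_1,u_2,u_3)\approx(-0.0128,\ 0.0106,\ 0),$$
while $L_1\approx0.0150$ and $U_2\approx0.0143$. By Proposition 1 and Theorem 1, this law is undetectable. Screening helps one stratum and harms the other at every covariate value, yet no test valid under overlap alone has power above its level at any sample size.

## 7 Discussion

A vector lies in $\mathcal C$ exactly when it could arise from homogeneity conditional on one more, unrecorded, covariate that respects overlap. Theorem 1 therefore says that a test assuming only overlap detects what a sensitivity analysis for an unrecorded effect modifier would detect. Theorem 2 measures how much more a stated level of nuisance accuracy allows.

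The results have several limitations. The lower bounds use continuous covariates and do not apply to a fixed finite set of covariate cells. We treat binary outcomes and known assignment probabilities. Under two-sided noncompliance, we describe $\mathcal C$ only as the convex hull of three polytopes. Theorem 2 does not classify alternatives with $\|H\|_1\le s_Ds_Y$ that violate (3) or are not interior.

---

# Supplemental Material: Proofs

## S1 Preliminaries

**Interior laws.** We show that $\mathcal Q$ has full dimension in the affine space where each arm sums to one. Suppose $\sum_zf_z\{D(z),Y(D(z))\}$ is constant over the 28 types. Write N, C and A for never-taker, complier and always-taker under one version.

The patterns (N,N) and (N,C) differ only at $1_b$. Hence $f_{1_b}(0,y_0)=f_{1_b}(1,y_1)$ for all $y_0,y_1$, so $f_{1_b}$ is constant. Comparing (N,C) with (N,A), (N,C) with (C,C), and (C,C) with (A,C) handles the other three arms.

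The linear map from type probabilities is therefore onto this affine space and has a bounded right inverse. This gives the sufficient condition for interiority in Section 2.1.

**Weak convergence.** For $\mathcal Q$-valued functions, write $v^{(k)}\rightharpoonup v$ if $\int fv^{(k)}\to\int fv$ for every $f\in L^1(\mu)$.

**Lemma S1.** If $v^{(k)}\rightharpoonup v$, then $E_{v^{(k)}}\varphi\to E_v\varphi$ for every $n$ and every test $\varphi$.

*Proof.* The expectation is a finite sum of terms
$$\int F(x_1,\dots,x_n)\prod_{i=1}^nv^{(k)}_{z_id_iy_i}(x_i)\,d\mu^n$$
with $F$ bounded. Each term converges when $F$ is a product of functions of one observation. Linear combinations of such products are dense in $L^1(\mu^n)$, and the displayed product lies in $[0,1]$. Convergence follows for every $F$. ∎

**Lemma S2.** Suppose $v=\sum_j\omega_jv_j$ is a finite convex combination, where the weights and components are measurable in $x$ and $v_j(x)\in\mathcal Q_0$. Then $v$ is undetectable relative to $\mathcal N$. It is undetectable relative to $\mathcal N(r)$ if, in addition,
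$$\int\sum_j\omega_j|\delta(v_j)-\hat\delta|^2\le r_Y^2,\qquad \int\sum_j\omega_j|\eta(v_j)-\hat\eta|^2\le r_D^2.\tag{4}$$

*Proof.* We use the following theorem of Dvoretzky et al. (1951). Given an atomless finite measure, weights $\omega_j$ as above, and finitely many integrable functions $f$, there is a measurable partition $\{E_j\}$ such that $\int_{E_j}f=\int\omega_jf$ for every $j$ and every listed $f$.

List the coordinates of each $v_j$ multiplied by the indicators of the dyadic cubes of side $2^{-k}$. For the second claim, also list the squared errors in (4). Put $v^{(k)}=\sum_j1_{E_j}v_j$.

Then $v^{(k)}$ is null, and its squared errors equal the left sides of (4). It has the same integral as $v$ over every dyadic cube of side at least $2^{-k}$. Dyadic step functions are dense in $L^1(\mu)$, so $v^{(k)}\rightharpoonup v$. Lemma S1 completes the proof. ∎

## S2 Proof of Proposition 1

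**Part 1.** Let $\mathcal Q_j$ be the null vectors with shares $(p_j,q_j)$. It is a polytope, because $H$ is linear in $v$ when the shares are fixed.

A null vector arises from a type distribution
$$pF_{\rm ACO}+qF_{\rm SW}+(1-p-q)F_{\rm rest}$$
in which the first two components have equal mean effects. Replacing $(p,q)$ by $(p_j,q_j)$ gives a member of $\mathcal Q_j$, and the weights $\omega_j$ recover the original vector. Hence $\mathcal C=\operatorname{conv}(\mathcal Q_1\cup\mathcal Q_2\cup\mathcal Q_3)$.

Each $\mathcal Q_j$ is convex. Thus $v\in\mathcal C$ if and only if $v=\sum_j\omega_jv_j$ with $v_j\in\mathcal Q_j$. The weights are necessarily the barycentric coordinates of the shares of $v$.

**Part 2.** Let $t_j\in[-1,1]$ be the common effect in $v_j$, and put $u_j=\omega_jt_j$. Every value of $t_j$ in $[-1,1]$ can occur. We have
$$\sum_jp_ju_j=\delta_a,\qquad\sum_jq_ju_j=\delta_b-\delta_a,$$
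so $\tau_{\rm ACO}-\tau_{\rm SW}=\sum_ju_j(p_j/p-q_j/q)$. Its range is the symmetric interval with endpoint $\sum_j\omega_j|p_j/p-q_j/q|$.

If $p\ge q$, the first coefficient is nonnegative and the other two are nonpositive. Their $\omega$-weighted sum is zero. The endpoint is therefore
$$2\omega_1\{(1-\varepsilon)/p-\varepsilon/q\}=\Delta\le2(1-\varepsilon/p)<2.$$

**Part 3.** The solutions of the two linear equations above are exactly (1), with $m=\sum_ju_j$. We determine which solutions with $|u_j|\le\omega_j$ are compatible with all of $v$.

If $v$ is one-sided, so is every component with positive weight. Only always-compliers, switchers and people who are never treated then occur. Such a vector is in affine one-to-one correspondence with its shares and five probabilities: $P(Y(d)=1,S=s)$ for $d=0,1$ and $s\in\{{\rm ACO},{\rm SW}\}$, and $P(Y(0)=1,\text{never treated})$. These are obtained by differencing cell probabilities across a control arm, $1_a$ and $1_b$. Each can take any value between zero and its stratum's share.

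The never-treated occur only in the third component, so they impose no restriction.

Write $t^\pm$ for positive and negative parts. In component $j$, the untreated risk among always-compliers can be any $y_j\in[t_j^-,1-t_j^+]$. We need $\sum_j\omega_jp_jy_j=P(Y(0)=1,S={\rm ACO})$, after which the treated risk matches automatically. Such $y_j$ exist if and only if
$$\sum_jp_ju_j^-\le P(Y(0)=1,S={\rm ACO}),\qquad\sum_jp_ju_j^+\le P(Y(0)=0,S={\rm ACO}).$$
Since $\sum_jp_ju_j=\delta_a$, these two inequalities together are equivalent to $\sum_jp_ju_j^+\le U_{\rm ACO}$. Since $U_{\rm ACO}-L_{\rm ACO}=\delta_a$, they are also equivalent to $\sum_jp_ju_j^-\le L_{\rm ACO}$.

Among three numbers, either at most one is positive or at most one is negative. The condition is therefore equivalent to
$$-L_{\rm ACO}\le p_ju_j\le U_{\rm ACO}\qquad(j=1,2,3).$$
The same argument applies to switchers, whose risks can be chosen separately. Combining both conditions with $|u_j|\le\omega_j$ gives the result. ∎

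## S3 Proof of Theorem 1

For part 1, write $v(x)=\sum_j\omega_j(x)v_j(x)$ as in Section S2. The admissible triples form a compact set, and choosing the lexicographically smallest one gives a measurable decomposition. Lemma S2 applies.

For part 2, let $V$ have coordinates $1\{Z=z,D=d,Y=y\}/\pi_z(X)$, so that $E[V\mid X]=v(X)$. On half of the sample, compute a universally $L^2$-consistent estimate $\tilde v$ with values in $[0,1]^{16}$. Let $\Pi$ be Euclidean projection onto $\mathcal C$. On the other half, average
$$T=\big\langle\tilde v(X)-\Pi\tilde v(X),\ V-\Pi\tilde v(X)\big\rangle .$$
This variable is bounded by a constant depending only on the design.

Condition on the first half. Under the null, $v(X)\in\mathcal C$, so the projection inequality gives $ET\le0$. Hoeffding's inequality supplies a level-$\alpha$ rejection threshold of order $n^{-1/2}$.

Under any law, $ET\to\int\operatorname{dist}^2(v,\mathcal C)$ in probability, because $\Pi$ is Lipschitz. This limit is positive for every law not covered by part 1, so the power tends to one. ∎

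## S4 Proof of Theorem 2 and Remark 2

**Part 1.** Condition on the first half of the sample. For every law satisfying (2), bilinearity and expansion of the squares give
$$EA=\int w\{H-\det(\delta-\tilde\delta,\eta-\tilde\eta)\},\tag{5}$$
$$EB_Y=s_Y^2+\|\delta-\tilde\delta\|_2^2,\qquad EB_D=s_D^2+\|\eta-\tilde\eta\|_2^2.\tag{6}$$
Since $|w|\le1$, the Cauchy–Schwarz inequality yields
$$EA\le(EB_Y\,EB_D)^{1/2}\quad\text{on }\mathcal N(r).\tag{7}$$
By Hoeffding's inequality, with probability at least $1-\alpha$ we have $\bar A-t_n\le EA$, $\bar B_Y+t_n\ge EB_Y$ and $\bar B_D+t_n\ge EB_D$. On this event, (7) prevents rejection.

Under $P$, put $\tilde H=\det(\tilde\delta,\tilde\eta)$. Consistency gives $\|\tilde H-H\|_1\to0$ in probability, and
$$\Big|\int wH-\|H\|_1\Big|\le2\|\tilde H-H\|_1.$$
Hence $(\bar A,\bar B_Y,\bar B_D)\to(\|H\|_1,s_Y^2,s_D^2)$ in probability. The power tends to one if $\|H\|_1>s_Ds_Y$.

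**Part 2.** For $\zeta,\xi\in\mathbb R^2$, define $\Lambda(\zeta,\xi)\in\mathbb R^{16}$ to be zero in the control arms and
$$\tfrac12\{(2y-1)\zeta_g+(2d-1)\xi_g\}$$
in cell $(d,y)$ of arm $1_g$. It sums to zero within each arm and has squared norm $|\zeta|^2+|\xi|^2$. Adding it to $v$ changes $(\delta,\eta)$ to $(\delta+\zeta,\eta+\xi)$.

Since $0<\|H\|_1\le s_Ds_Y$, the ratio $c=s_Y/s_D$ is positive and finite. At each $x$, set
$$\zeta=-c\operatorname{sign}(H)\,(\xi_b,-\xi_a),$$
with $\xi$ still to be chosen. Then
$$\det(\delta\pm\zeta,\eta\pm\xi)=H-c\operatorname{sign}(H)|\xi|^2\pm\{\det(\zeta,\eta)+\det(\delta,\xi)\}.$$
The expression in braces is a linear form in $\xi\in\mathbb R^2$. Choose $\xi$ in its kernel with $|\xi|^2=|H|/c$. This can be done measurably: rotate the coefficient vector of the form through a right angle and rescale, using a fixed direction when that vector is zero.

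Both determinants now vanish. Moreover, $|\zeta|^2=c|H|$, so (3) gives $|\zeta|^2+|\xi|^2\le\kappa^2$. Hence $v_\pm=v\pm\Lambda(\zeta,\xi)$ lie in $\mathcal Q_0$, and $v=(v_++v_-)/2$.

The left sides of (4) equal
$$\|\delta-\hat\delta\|_2^2+c\|H\|_1\qquad\text{and}\qquad\|\eta-\hat\eta\|_2^2+\|H\|_1/c .$$
They are at most $r_Y^2$ and $r_D^2$ because $\|H\|_1\le s_Ds_Y$. Lemma S2 applies. ∎

**Multiple versions.** For part 2, perform the same construction in an orthonormal basis of the plane spanned by $\delta(x)$ and $\eta(x)$. Make no change where these vectors are parallel.

For part 1, replace $w\det(u,u')$ by $u^\top Wu'$, where
$$W=(\tilde\delta\tilde\eta^\top-\tilde\eta\tilde\delta^\top)/|\tilde H|,$$
with $W=0$ when $|\tilde H|=0$. This matrix is antisymmetric, has operator norm at most one, and satisfies $\tilde\delta^\top W\tilde\eta=|\tilde H|$. These are the only properties used above. ∎

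## S5 Proof of Theorem 3

Because $\det(\delta_0,\eta_0)=0$, the variable $\psi$ is a linear combination of regression residuals within each arm. It therefore has mean zero given $(Z,X)$ under $P_0$.

Interiority bounds every cell probability away from zero. In arm $1_a$, the coefficient of the outcome residual is $\eta_{0,b}/\pi_{1_a}\ge2\varepsilon$. Thus $\sigma^2$ is bounded above and away from zero.

A perturbation $e$ of $v_0$ with zero arm sums changes $H$, to first order, by
$$\sum_z\pi_z\sum_{d,y}e_{zdy}\,\psi(z,x,d,y).\tag{8}$$
Put $f^*=\operatorname{sign}(h)(|h|-\lambda\sigma^2)_+$. Then $\|f^*\|_1\le\Gamma$ and $\rho^2=\int(h-f^*)^2/\sigma^2$.

**The bound on power.** Fix $\gamma\in(0,1)$ and let $f=(1-\gamma)f^*$. Define $P_n'$ cell by cell through
$$v_n'=v_n-n^{-1/2}v_0\,\ell,\qquad\ell=\psi\,(h-f)/\sigma^2 .$$
For large $n$, this law is $\kappa/2$-interior. By (8), its determinant satisfies $H_n'=n^{-1/2}f+O(n^{-1})$ uniformly.

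Assumption 2 implies $\sqrt n\,s_D\to\infty$. Passing from $P_n$ to $P_n'$ changes $s_D^2$ by
$$O(r_Dn^{-1/2}+n^{-1})=o(s_D^2),$$
and the same holds for $s_Y^2$. So $P_n'$ eventually satisfies (2), and its unused errors obey $\sqrt n\,s_D's_Y'\to\Gamma>\|f\|_1$. The left side of (3) at $P_n'$ is $O(s_D^2+s_Y^2)=o(1)$.

By Theorem 2, $P_n'$ is eventually either in $\mathcal N(r)$ or undetectable. Hence $\limsup_nE_{P_n'}\varphi_n\le\alpha$.

For one observation, $dP_n/dP_n'=1+n^{-1/2}\ell+O(n^{-1})$ uniformly, and this ratio has mean one under $P_n'$. A Taylor expansion and the central limit theorem show that the sample log likelihood ratio converges under $P_n'$ to $N(-\rho_f^2/2,\rho_f^2)$, where
$$\rho_f^2=E_{P_0}\ell^2=\int(h-f)^2/\sigma^2.$$
The Neyman–Pearson lemma and Le Cam's third lemma bound the limiting power by $\Phi(\rho_f-z_{1-\alpha})$. Letting $\gamma\to0$ proves the bound.

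**Attainment.** If $\|h\|_1\le\Gamma$, the constant test $\varphi_n=\alpha$ attains it.

Otherwise $\lambda>0$ and $\|f^*\|_1=\Gamma$. Put $w=(h-f^*)/(\lambda\sigma^2)$. Then $|w|\le1$, and $w=\operatorname{sign}(f^*)$ wherever $f^*\ne0$. Therefore
$$\int wh-\Gamma=\rho^2/\lambda,\qquad\int w^2\sigma^2=\rho^2/\lambda^2.\tag{9}$$

Form $A,B_Y,B_D$ on the whole sample with this weight, taking $\tilde\delta,\tilde\eta$ to be the contrasts of $P_n$. With $c_n=s_Y/s_D$ evaluated at $P_n$, put
$$T=A-\tfrac12(c_nB_D+B_Y/c_n).$$
Reject if
$$\sqrt n\,\bar T>z_{1-\alpha}\max\{\hat\sigma_A,\ \rho/(2\lambda)\},$$
where $\hat\sigma_A$ is the sample standard deviation of $A$.

By (7) and the arithmetic–geometric mean inequality, $ET\le0$ on $\mathcal N(r)$. Also, $|B_D-r_D^2|$ is at most a constant times $|\tilde\eta-\hat\eta|$. Under every law, therefore,
$$\operatorname{Var}(c_nB_D)=O(c_n^2r_D^2)=O(s_Y^2)\to0,$$
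and similarly $\operatorname{Var}(B_Y/c_n)\to0$.

Take any sequence of laws in $\mathcal N(r)$ and pass to a subsequence on which $\operatorname{Var}(A)\to\nu^2$. Since $A$ is uniformly bounded, $\sqrt n(\bar T-ET)$ converges in distribution to $N(0,\nu^2)$, and $\hat\sigma_A\to\nu$ in probability. The limiting rejection probability is at most $\alpha$, including when $\nu=0$. This proves uniform asymptotic validity.

Under $P_n$, equations (5), (6) and (9) give $\sqrt n\,ET\to\rho^2/\lambda$. Since $A=w\psi+O(n^{-1/2})$, we also have $\operatorname{Var}(A)\to\rho^2/\lambda^2$. The power tends to $\Phi(\rho-z_{1-\alpha})$. ∎

## S6 Proof of Theorem 4

The space $\mathcal N_c$ is open in the complete metric space of continuous $\mathcal Q_0$-valued functions, so it is a Baire space. It is nonempty: give all compliance patterns positive probability, with $p,q>\varepsilon$, and make the potential outcomes independent fair coins.

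The sets
$$F_N=\{v\in\mathcal N_c:E_v\varphi_n\le1-1/N\text{ for all }n\ge N\}$$
are closed. Their union is the set on which $\limsup_nE_v\varphi_n<1$. It suffices to show that each $F_N$ has empty interior.

Smooth functions are dense in $\mathcal N_c$. To see this, approximate $v$ uniformly by a smooth $v'$ with unit arm sums, and approximate $\tau=\delta_a/\eta_a$ by a smooth $\tau'$. If $\delta',\eta'$ are the contrasts of $v'$, then $v'+\Lambda(\tau'\eta'-\delta',0)$ is smooth, null and close to $v$.

Suppose $F_N$ has nonempty interior. Choose a smooth $v$ in that interior, with $\delta=\tau\eta$. Let $e_b=(0,1)$, and for small fixed $t>0$ define
$$\eta^{(k)}=\eta+t\sin(kx_1)\,e_b,\qquad\delta^{(k)}=\{\tau+t\sin(kx_1)\}\,\eta^{(k)},$$
$$v^{(k)}=v+\Lambda(\delta^{(k)}-\delta,\ \eta^{(k)}-\eta).$$
These functions are null and lie within $O(t)$ of $v$, uniformly in $k$. For small $t$ they all belong to $F_N$.

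By the Riemann–Lebesgue lemma,
$$v^{(k)}\rightharpoonup v^\infty=v+\Lambda(t^2e_b/2,\ 0).$$
For small $t$, this limit is smooth and interior. Its determinant is $-t^2\eta_a/2$, which is nowhere zero. Lemma S1 gives $E_{v^\infty}\varphi_n\le1-1/N$ for every $n\ge N$, contradicting consistency at $v^\infty$. ∎
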